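# Tensor completion with a sparse Tucker core: polynomial-time algorithms and a low-degree lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Tucker completion models penalize the core to make it sparse. We study how many observations a sparse core saves when the factors are unknown and the running time is polynomial. For a tensor of fixed order $m\ge3$, side $n$ and Tucker ranks at most $r$, whose core has $s$ nonzero entries, the governing quantity is
$$N_*=rn^{m/2}+\min\{\sqrt{s\,r^{m+1}},\,r^m\}.$$
First, every third-order tensor of this kind with bounded entries and orthonormal factors can be estimated to any fixed mean squared error from $N_*\operatorname{polylog}n$ random entries. The method is a spectral step followed by one semidefinite program, and the relevant sparsity measure is the $l_{4/3}$ norm of the core. Second, in every order, as many noiseless entries give exact completion if the orthonormal factors have flat entries and the core is random, with symmetric nonzero values of comparable size and $r\operatorname{polylog}n\le s\le r^{m-1}/\operatorname{polylog}n$. Third, for random instances with $s\ge r$ and noise as large as a typical entry, multilinear estimators of polylogarithmic degree need $N_*/\operatorname{polylog}n$ entries. The upper bounds can be polynomially smaller than the size $r^m$ of the core, and they apply at full Tucker rank.

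**KEYWORDS**

low-degree polynomials, sample complexity, semidefinite programming, sparse core, tensor completion, Tucker rank

## 1 | INTRODUCTION

Videos, medical images and rating data are naturally stored as tensors, and often only some of their entries are available. Tensor completion asks for the missing ones. This requires structure, and a standard choice is a Tucker decomposition [1]
$$\mathcal X=\mathcal H\times_1U_1\times_2\cdots\times_mU_m,\qquad \mathcal H\in\mathbb R^{r\times\cdots\times r},\quad U_i\in\mathbb R^{n\times r}.\tag{1}$$
Its weakness is the size of the core. Recovering all tensors of the form (1) takes at least $r^m$ observations, which is a constant fraction of the tensor when $r$ is comparable to $n$.

The usual remedy is to ask for a sparse core. Sparse cores were studied for their uniqueness properties in [2], and $l_1$ penalties on the core were used in [3,4]. Yu, Zhang, Chen and Qi [5] took $n\times n$ factors and a core of full size, with truncated nuclear norms on the factors and $l_1$ norms on the factors and the core. They proved that bounded iterates of their method accumulate only at stationary points, and they left open which sparsity measure suits the problem. Behind this lies a quantitative question: how many observations can a core with $s$ nonzero entries save? The difficulty is that the core is sparse only in unknown bases, which must be learned from the same incomplete tensor.

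To our knowledge, earlier polynomial-time guarantees use either the Tucker rank or the number of rank-one terms. For $m=3$, the exact Tucker completion bounds of Xia and Yuan [6] and Tong et al. [7] have leading terms $r^{7/2}n^{3/2}$ and $r^{5/2}n^{3/2}$. Approximate spectral methods appear in [8,9]. No guarantee based on the Tucker rank alone can go below $r^m$. If (1) is viewed as a sum of $s$ incoherent rank-one terms, the sum-of-squares method of Barak and Moitra [10] gives approximate completion from about $sn^{3/2}$ entries. Potechin and Steurer [11] obtained exact completion from about $rn^{3/2}$ entries for diagonal cores. Recent work also changes the sampling scheme [12] or supplies subspace information [13]; we do neither.

In this article, we show that the question is governed by
$$N_*=rn^{m/2}+\min\{\sqrt{s\,r^{m+1}},\,r^m\}.\tag{2}$$
Up to polylogarithmic factors, our results are as follows.

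- For $m=3$, $N_*$ random entries suffice to estimate **every** bounded tensor with orthonormal factors and an $s$-sparse core to any fixed mean squared error (Theorem 1). Nothing is assumed about the pattern or conditioning of the core, or the incoherence of the factors.
- For every $m\ge3$, $N_*$ noiseless entries suffice for **exact** completion when the orthonormal factors are flat and the core follows the random model of Definition 4 with $r\ll s\ll r^{m-1}$ (Theorem 2).
- For every $m\ge3$ and $r\le s\le r^m$, low-degree multilinear estimators **fail** on noisy random instances with fewer than $N_*$ entries (Theorem 3). For one-bit observations, all low-degree polynomials fail. This is evidence of computational hardness, not a proof of it.

For example, when $m=3$, $r=n$ and $s=n^{3/2}$, the earlier bounds are at least $n^3$, while $N_*$ is of order $n^{11/4}$.

We use several known ideas. The subspace estimates follow [8,9]. The matrix $\Phi$ of Definition 1 was used in [10,14] to bound injective norms, and the rearrangement in Section 3 is that of Van Loan and Pitsianis [15]. Certifying fourth moments in order to exclude sparse vectors goes back to [16]. Lemma 4 adapts the rounding method of Schramm and Steurer [17]. The lower bound uses the cumulant method of Schramm and Wein [18], with a recursion in the spirit of [19].

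The rest of the article is arranged as follows. Section 2 fixes notation and proves a concentration lemma. Section 3 gives the semidefinite reformulation for arbitrary third-order cores. Section 4 presents the exact algorithm and its convergence analysis. Section 5 proves the lower bound, and Section 6 concludes.

## 2 | PRELIMINARY KNOWLEDGE ON TENSORS AND SAMPLING

We write $\mathcal A\times V=\mathcal A\times_1V_1\cdots\times_mV_m$, and similarly $\mathcal A\times V^T$. The mode-$i$ unfolding of $\mathcal A$ is $A_{(i)}$, and $e_\omega$ is a standard basis tensor. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The norms $\|\cdot\|_F$, $\|\cdot\|_{l_p}$ and $\|\cdot\|_\infty$ are entrywise, and $\|A\|_{\rm col}$ is the largest column norm.

We identify $\mathbb R^{r^2}$ with the $r\times r$ matrices and write $\iota$ for the identity matrix viewed as a vector. The Khatri–Rao product $A\odot B$ has columns $a_k\otimes b_k$. It maps $x$ to $A\operatorname{Diag}(x)B^T$, so
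$$\|A\odot B\|\le\min\{\|A\|\,\|B\|_{\rm col},\ \|A\|_{\rm col}\|B\|\}.\tag{3}$$

**Definition 1.** Let $\mathcal A,\mathcal B\in\mathbb R^{r\times\cdots\times r}$ and $i\ne j$. Let $A_c$ be the slice with rows indexed by mode $i$, columns indexed by mode $j$, and remaining indices $c$. Put
$$\Phi_{ij}(\mathcal A,\mathcal B)=\sum_cA_c\otimes B_c .$$

This is the map $M\mapsto\sum_cA_cMB_c^T$. The Cauchy–Schwarz inequality applied to $\sum_c\langle A_c^TM',MB_c^T\rangle$ gives
$$\|\Phi_{ij}(\mathcal A,\mathcal B)\|\le\|A_{(i)}\|\,\|B_{(j)}\|.\tag{4}$$

Given $\mathcal X$, the data are $N$ i.i.d. pairs $(\omega_t,y_t)$. The position $\omega_t$ is uniform on $[n]^m$, and $y_t=\mathcal X_{\omega_t}+\xi_t$ with $\mathbb E[\xi_t\mid\omega_t]=0$. A batch of $N_0$ pairs gives the unbiased estimate
$$\mathcal Y=\frac{n^m}{N_0}\sum_ty_te_{\omega_t}.$$

Throughout, $m$ is fixed, $r\le n$, and $n$ is large. Constants $C,c>0$ depend only on $m$ and on the bound $\kappa$ of Definition 4. Put $\Lambda=\mu\log n$, where $\mu=1$ outside Section 4. For a random variable $a\ge0$, we write $a\lesssim b$ if $(\mathbb Ea^p)^{1/p}\le(p\Lambda)^Cb$ for all $p\ge1$. This relation is stable under sums and products of boundedly many terms, and under maxima of polynomially many terms. It implies $a\le\Lambda^{C'}b$ with probability at least $1-n^{-10}$.

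All convex subproblems below are semidefinite programs of polynomial size. As usual, we treat their solutions and all singular value decompositions as exact.

We use the matrix Bernstein inequality [20]. Let $S_t$ be independent centered $d\times d'$ matrices with $\|S_t\|\le b$, and let $\sum\mathbb ES_tS_t^T$ and $\sum\mathbb ES_t^TS_t$ have norm at most $\sigma^2$. Then $\|\sum S_t\|\le C(\sigma\sqrt u+bu)$ with probability at least $1-(d+d')e^{-u}$.

**Definition 2.** A random tensor $\mathcal E=\sum_t(\mathcal Z_t-\mathbb E\mathcal Z_t)$ with sides at most $n$ has *type* $(v,b)$ if the $\mathcal Z_t$ are independent, each is a scalar multiple of one of at most $n^m$ fixed unit rank-one tensors, $\|\mathcal Z_t\|_F\le b$, and
$$\sum_t\mathbb E\langle\mathcal Z_t,\mathcal A\rangle^2\le v\|\mathcal A\|_F^2\quad\text{for all }\mathcal A .$$

If $|y_t|\le B$, then $\mathcal Y-\mathcal X$ has type $(n^mB^2/N_0,\ n^mB/N_0)$. Multiplying a mode by a fixed contraction preserves the type.

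**Lemma 1.** *Let $\mathcal E,\mathcal E'$ be independent and of type $(v,b)$.*

(a) *If $E_{(i)}$ is $d\times d'$ and $A$ is a fixed matrix of rank at most $d$, then*
$$\|E_{(i)}A^T\|\lesssim(\sqrt{vd}+b)\|A\|,\qquad\|E_{(i)}E_{(i)}'^T\|\lesssim v\sqrt{d(d+d')}+b^2 .$$

(b) *If all sides equal $r$ and $\mathcal A$ is fixed, then*
$$\|\Phi_{ij}(\mathcal A,\mathcal E)\|=\|\Phi_{ij}(\mathcal E,\mathcal A)\|\lesssim(\sqrt{vr}+b)\max_k\|A_{(k)}\|,\qquad\|\Phi_{ij}(\mathcal E,\mathcal E')\|\lesssim vr^{m/2}+b^2 .$$

(c) *If in addition the $\mathcal Z_t$ are centered, then $\|\sum_{t\ne t'}\Phi_{ij}(\mathcal Z_t,\mathcal Z_{t'})\|\lesssim vr^{m/2}+b^2$.*

*Proof.* Let $\mathcal L$ be a linear map from tensors to matrices, and put $L_\omega=\mathcal L(e_\omega)$. Bernstein's inequality gives
$$\|\mathcal L(\mathcal E)\|\lesssim\sqrt v\,\max\Big\{\Big\|\sum_\omega L_\omega L_\omega^T\Big\|,\Big\|\sum_\omega L_\omega^TL_\omega\Big\|\Big\}^{1/2}+b\max_z\|\mathcal L(z)\|,\tag{5}$$
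where $z$ runs over the fixed rank-one tensors. In particular, $\|E_{(i)}\|\lesssim\sqrt{v(d+d')}+b$.

(a) For $\mathcal L(\mathcal E)=E_{(i)}A^T$, the two sums are $\|A\|_F^2I$ and $dAA^T$. Thus (5) gives $\sqrt{vd}\|A\|+b\max_w\|Aw\|$, with at most $n^m$ fixed unit vectors $w$. This proves the first bound. For the second, condition on $A=E'_{(i)}$ and use $\|E'_{(i)}w\|\lesssim\sqrt{vd}+b$.

(b) The two sums are $rA_{(i)}A_{(i)}^T\otimes I$ and $rA_{(j)}A_{(j)}^T\otimes I$. The last term of (5) is $b\max_w\|\sum_cw_cA_c\|\le b\|A_{(i)}\|$. For the second bound, condition on $\mathcal A=\mathcal E'$ and use $\|\sum_cw_cE'_c\|\lesssim\sqrt{vr}+b$, which also follows from (5).

(c) The sum is four times the average of $\Phi_{ij}(\sum_{t\in I}\mathcal Z_t,\sum_{t\notin I}\mathcal Z_t)$ over all index sets $I$. Apply (b) and Minkowski's inequality. ∎

## 3 | SEMIDEFINITE REFORMULATION FOR ARBITRARY SPARSE CORES

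In this section $m=3$. We put $\bar s=\min\{s,r^2\}$, so that $N_*=rn^{3/2}+r^2\sqrt{\bar s}$.

**Definition 3.** The *core sparsity* of $\mathcal X$ is
$$\gamma(\mathcal X)=\inf\{\|\mathcal H\|_{l_{4/3}}:\ \mathcal X=\mathcal H\times V,\ \|V_i\|\le1\},$$
where the core may have any size.

Suppose that (1) has orthonormal factors and a core with $s$ nonzero entries. Hölder's inequality gives
$$\gamma(\mathcal X)^2\le\|\mathcal H\|_{l_1}\|\mathcal X\|_F\le\sqrt s\,\|\mathcal X\|_F^2.\tag{6}$$
Hence $\gamma$ is also small for the approximately sparse cores favored by an $l_1$ penalty. For factors of full column rank and condition number at most $\chi$, we have $\gamma(\mathcal X)^2\le\chi^6\sqrt s\|\mathcal X\|_F^2$.

We now relax this measure. For $M\in\mathbb R^{r^2\times r^2}$, define the rearrangement $M^R_{(a,a'),(b,b')}=M_{(a,b),(a',b')}$. It preserves inner products and satisfies $(A_{(3)}^TB_{(3)})^R=\Phi_{12}(\mathcal A,\mathcal B)$. Let $K$ be the compact convex set of all $\mathcal G\in\mathbb R^{r\times r\times r}$ for which some $P,M$ satisfy
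$$\begin{pmatrix}P&G_{(3)}\\G_{(3)}^T&M\end{pmatrix}\succeq0,\qquad\operatorname{tr}P\le n^3\sqrt{\bar s},\qquad\operatorname{tr}M\le r,\qquad\|M^R\|_*\le\sqrt r.\tag{7}$$
The next two lemmas show that $K$ contains the sparse tensors in all bases, yet correlates weakly with noise.

**Lemma 2.** *If $\|\mathcal X\|_F^2\le n^3$ and $\gamma(\mathcal X)^2\le n^3\sqrt s$, then $\mathcal G=\mathcal X\times Q^T\in K$ for all $Q_i\in\mathbb R^{n\times r}$ with orthonormal columns.*

*Proof.* If $s\ge r^2$, take $M=I/r$ and $P=rG_{(3)}G_{(3)}^T$. Otherwise let $\mathcal X=\mathcal H\times V$ with $\|V_i\|\le1$, and put $A_i=Q_i^TV_i$. Let $p_a$ and $q_b$ be the columns of $A_1$ and $A_2$. Then
$$\mathcal G=\sum_{a,b}p_a\otimes q_b\otimes z_{ab},\qquad z_{ab}=A_3\mathcal H(a,b,:).$$
We may assume $\mathcal G\neq0$. Put $Z=\sum\|z_{ab}\|^{4/3}\le\|\mathcal H\|_{l_{4/3}}^{4/3}$ and $w_{ab}=\|z_{ab}\|^{2/3}/\sqrt Z$, so that $\|w\|_F=1$.

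Take the block matrix in (7) to be $\sum g_{ab}g_{ab}^T$, summed over $w_{ab}>0$, where
$$g_{ab}=\big(w_{ab}^{-1/2}z_{ab},\ w_{ab}^{1/2}\,p_a\otimes q_b\big).$$
Its off-diagonal block is $G_{(3)}$, and $\operatorname{tr}P=Z^{3/2}\le\|\mathcal H\|_{l_{4/3}}^2$. Since $A_1,A_2$ are contractions with $r$ rows, $\sum\|p_a\|^4\le r$ and $\sum\|q_b\|^4\le r$. Therefore $\operatorname{tr}M=\sum w_{ab}\|p_a\|^2\|q_b\|^2\le r$. Finally, $M^R=(A_1\odot A_1)\,w\,(A_2\odot A_2)^T$, so (3) gives
$$\|M^R\|_*\le\|A_1\odot A_1\|_F\,\|w\|_F\,\|A_2\odot A_2\|\le\sqrt r .$$
Let $\|\mathcal H\|_{l_{4/3}}$ tend to $\gamma(\mathcal X)$ and use compactness. ∎

**Lemma 3.** *If $\mathcal E\in\mathbb R^{r\times r\times r}$ has type $(v,b)$, then*
$$\mathbb E\sup_{\mathcal G\in K}\langle\mathcal E,\mathcal G\rangle\lesssim\big(n^3\sqrt{\bar s}\,(vr^2+b^2r)\big)^{1/2}.$$

*Proof.* By symmetrization, at the cost of a factor $2$, we may multiply the $\mathcal Z_t$ by independent signs and so assume that they are centered. Factor the block matrix in (7) as $P=FF^T$, $M=F'F'^T$, $G_{(3)}=FF'^T$. Then
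$$\langle\mathcal E,\mathcal G\rangle^2=\langle E_{(3)}F',F\rangle^2\le\operatorname{tr}P\cdot\langle E_{(3)}^TE_{(3)},M\rangle .$$
Separating the terms $t=t'$ and rearranging the others gives
$$\langle E_{(3)}^TE_{(3)},M\rangle\le r\Big\|\sum_tZ_{t,(3)}^TZ_{t,(3)}\Big\|+\sqrt r\,\Big\|\sum_{t\ne t'}\Phi_{12}(\mathcal Z_t,\mathcal Z_{t'})\Big\|.$$
The first sum has independent positive semidefinite terms of norm at most $b^2$, and its mean is at most $vrI$. By Bernstein's inequality its norm is $\lesssim vr+b^2$. By Lemma 1(c), the second sum has norm $\lesssim vr^{3/2}+b^2$. ∎

**Algorithm 1.** Semidefinite sparse-core completion

**Input:** Three batches $\mathcal Y,\mathcal Y',\mathcal Y''$ of size $N_0=\lfloor N/3\rfloor$, and the parameters $r,s$.

**Step 1.** For each $i$, let $Q_i$ contain the top $r$ eigenvectors of the symmetric part of $Y_{(i)}Y_{(i)}'^T$.

**Step 2.** Let $\hat{\mathcal G}$ be the Euclidean projection of $\mathcal Y''\times Q^T$ onto $K$.

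**Output:** $\hat{\mathcal X}=\hat{\mathcal G}\times Q$.

**Theorem 1.** *Let $\mathcal X\in\mathbb R^{n\times n\times n}$ have Tucker ranks at most $r$, let $|y_t|\le1$, and suppose that $\gamma(\mathcal X)^2\le n^3\sqrt s$. The last condition holds whenever $\mathcal X$ has an orthogonal Tucker decomposition with at most $s$ nonzero core entries. If $N\ge N_*$, then Algorithm 1 runs in polynomial time and*
$$\mathbb E\,\frac{\|\hat{\mathcal X}-\mathcal X\|_F^2}{n^3}\le(\log n)^C\sqrt{\frac{N_*}N}.$$

*Proof.* Since $|y_t|\le1$, we have $\|\mathcal X\|_\infty\le1$, and the statement about sparse cores follows from (6). The batch errors $\mathcal E,\mathcal E',\mathcal E''$ have type $(v,b)$ with $v=b=n^3/N_0$.

We first bound the loss in Step 1. Fix a mode and omit its subscript. Let $\Pi$ project onto the row space of $X$, and put $F=(E+E')\Pi/2$. The matrix $A=X+F$ has rank at most $r$, and
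$$\operatorname{sym}(YY'^T)=AA^T+\Delta,\qquad\Delta=\operatorname{sym}(EE'^T)-FF^T .$$
By Lemma 1(a), $\|\Delta\|+\|F\|^2\lesssim vn^{3/2}+b^2$. All eigenvalues of $AA^T+\Delta$ after the $r$th are at most $\|\Delta\|$, so $\|(I-QQ^T)A\|^2\le2\|\Delta\|$. Since $X$ has rank at most $r$,
$$\|(I-QQ^T)X\|_F^2\lesssim r(vn^{3/2}+b^2)\le Cn^3N_*/N.\tag{8}$$

Now condition on $Q$ and put $\mathcal G=\mathcal X\times Q^T$, which lies in $K$ by Lemma 2. The projection satisfies $\|\hat{\mathcal G}-\mathcal G\|_F^2\le\langle\mathcal E''\times Q^T,\hat{\mathcal G}-\mathcal G\rangle$. Lemma 3 and $\sqrt{\bar s}\le r$ give
$$\mathbb E\|\hat{\mathcal G}-\mathcal G\|_F^2\lesssim n^3\Big(\frac{r^2\sqrt{\bar s}}N+\frac{r^2n^3}{N^2}\Big)^{1/2}\le2n^3\sqrt{N_*/N}.$$
The result follows from this, (8), and
$$\|\hat{\mathcal X}-\mathcal X\|_F^2\le\|\hat{\mathcal G}-\mathcal G\|_F^2+\sum_i\|(I-Q_iQ_i^T)X_{(i)}\|_F^2 .\qquad∎$$

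## 4 | AN EXACT COMPLETION ALGORITHM

We return to general $m\ge3$.

**Definition 4.** Let $\varphi$ be a symmetric random variable with $\mathbb E\varphi^2=1$ and $1/\kappa\le|\varphi|\le\kappa$. A *random $s$-sparse core* $\mathcal H\in\mathbb R^{r\times\cdots\times r}$ has independent entries. Each is a copy of $\varphi$ with probability $\rho=s/r^m$, and zero otherwise.

In this section $\mathcal X=\mathcal H\times U$ has such a core, and the $U_i$ are fixed matrices with orthonormal columns. For a large constant $C_0$, we assume
$$\|U_i\|_\infty\le\sqrt{\mu/n},\qquad|\xi_t|\le\eta\sqrt{s/n^m},\tag{9}$$
$$\Lambda^{C_0}r\le s\le\Lambda^{-C_0}r^{m-1},\qquad N\ge\Lambda^{C_0}(1+\eta)^2N_*.\tag{10}$$
Here $\eta$ is the noise level relative to a typical entry. Put
$$L=s/r,\qquad\nu=L(\mathbb E\varphi^4-\rho),\qquad\varepsilon=\Lambda^{-C_0/m},\qquad\delta=\varepsilon^{1/4}.$$
By (10), each of $1/r$, $1/L$, $r\rho$ and $(1+\eta)^2N_*/N$ is at most $\varepsilon^2$.

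In this section $a\lesssim b$ means $a\le\Lambda^Cb$, outside an event of probability $O(n^{-10})$ given the preceding steps. These exponents never depend on $C_0$. Hence, for large $C_0$, a quantity that is $\lesssim\varepsilon$ is at most $\delta^2$, and one that is $\lesssim\sqrt\varepsilon$ is at most $\delta$.

### 4.1 | Algorithm

The algorithm estimates the subspaces, finds the sparse bases inside them, reads off the support, and then refines all parameters. For the second task we adapt [17] as follows.

**Lemma 4.** *Let $o_1,\dots,o_r$ be an orthonormal basis of $\mathbb R^r$, and let $F_0=\sum_a(o_a\otimes o_a)w_a^T$ with $w_a\in\mathbb R^{r^2}$. Suppose that the Gram matrix of the $w_a$ is entrywise within $\zeta$ of $I$, and that for some $\Gamma\ge1$,*
$$\|F_0\|\le\Gamma,\qquad\|F-F_0\|\le\zeta/\Gamma,\qquad\zeta\Gamma^2\le c .$$
*Given $F$, a randomized polynomial-time procedure finds every $o_a$, up to sign and order, within distance $C\zeta$, with probability at least $1-n^{-10}$.*

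*Proof.* For a unit vector $x$, the matrix $FF^T(x\otimes x)$ is within $4\zeta$ of $\sum_a\langle x,o_a\rangle^2o_ao_a^T$ in spectral norm. Accept $x$ if this matrix has norm at least $0.8$. In that case its top left singular vector is within $C\zeta$ of some $\pm o_a$, and we record it if it is nearly orthogonal to the vectors recorded so far. Every $x$ with $\langle x,o_a\rangle^2\ge0.9$ is accepted. It remains to produce such an $x$ for a missing index $a$.

Suppose that $k$ indices are missing, and let $F_1$ be their part of $F_0$. Choose a contraction $\tilde O$ nearest to the recorded vectors in $\|\cdot\|_{\rm col}$, and put $B=\tilde O\odot\tilde O$. The columns of $\tilde O$ are within $C\zeta$ of the corresponding $\pm o_a$. By (3), $\|(I-BB^T)F-F_1\|\le C\zeta\Gamma$. Since $F_1$ has rank at most $k$, the best rank-$k$ approximation of $(I-BB^T)F$ is within $C\zeta\Gamma\sqrt k$ of $F_1$ in Frobenius norm.

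View this approximation as an $r\times r\times r^2$ tensor, and project it onto the convex set $\{\|T_{(1)}\|\le2,\ \|T_{(2)}\|\le2\}$, which contains $F_1$. The result $T$ satisfies
$$\sum_a\|(T-F_1)w_a\|_F^2\le\Gamma^2\|T-F_1\|_F^2\le C\zeta^2\Gamma^4k .$$
So some missing $a$ has $\|Tw_a-o_ao_a^T\|\le C\zeta\Gamma^2$.

Draw a standard Gaussian vector $g=g_0w_a/\|w_a\|+g^\perp$. Jensen's inequality and the bound for Gaussian matrix series [20] give $\mathbb E\|Tg^\perp\|\le\mathbb E\|Tg\|\le C\sqrt{\log2r}$. Since $g_0$ is independent of $g^\perp$, with probability at least $(2r)^{-C}$ we have $g_0\ge100\|Tg^\perp\|$. The top left singular vector of $Tg$ is then the required $x$. Polynomially many trials suffice. ∎

For $\hat Q\in\mathbb R^{n\times r}$, take a matrix nearest to $\hat Q$ in spectral norm among those with row norms at most $\sqrt{\mu r/n}$. Let $\operatorname{Flat}(\hat Q)$ be its polar factor. If $\|\hat Q-U_iO\|\le\zeta\le1/4$ for an orthogonal $O$, then $\operatorname{Flat}(\hat Q)$ is within $4\zeta$ of $U_iO$ and has row norms at most $2\sqrt{\mu r/n}$.

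The refinement acts on $\theta=(\mathcal G,V_1,\dots,V_m)$, where $\mathcal G$ is supported on a set $S$. We use the norm $\|\theta\|^2=\|\mathcal G\|_F^2+L\sum_i\|V_i\|_F^2$ for all gradients, adjoints and projections. Put
$$f(\theta)=\mathcal G\times V,\qquad\psi(\theta)=\tfrac{\sqrt L}2\big(\|V_ie_a\|^2-1\big)_{i,a},\qquad B_i=G_{(i)}\Big(\bigotimes_{j\ne i}V_j\Big)^T .$$
With $P_S$ denoting restriction to $S$, the derivative $J_\theta$ of $f$ has adjoint
$$J_\theta^*\mathcal R=\big(P_S(\mathcal R\times V^T),\ R_{(1)}B_1^T/L,\dots,R_{(m)}B_m^T/L\big).$$
Define $\tilde J_\theta^*$ by the same formula after setting to zero all columns of $B_i$ of norm greater than $\beta\log n$. Here $\beta=\Lambda^C\sqrt{s/n^{m-1}}$, with $C$ fixed in the proof of Theorem 2. Given a batch, a convex set $\Theta$ and a small constant $\tau$, the update is
$$\theta^+=\operatorname{Proj}_\Theta\Big(\theta-\tau\tilde J_\theta^*\mathcal R-\tfrac\tau2\nabla\|\psi(\theta)\|^2\Big),\qquad\mathcal R=\frac{n^m}{N_0}\sum_t\big(f(\theta)_{\omega_t}-y_t\big)e_{\omega_t}.\tag{11}$$

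**Algorithm 2.** Exact sparse-core completion

**Input:** The parameters $r,s,\mu,\kappa,\nu$, and the data split into $O(\log n)$ equal batches. Each step uses fresh batches.

**Step 1.** For each $i$, let $Q_i$ be $\operatorname{Flat}$ of the top $r$ left singular vectors of $Y_{(i)}Y_{(i)}'^T$.

**Step 2.** Recompute each $Q_i$ in the same way, after multiplying $\mathcal Y,\mathcal Y'$ in every mode $j\ne i$ by the matrix $Q_j^T$ from Step 1.

**Step 3.** For each $i$, choose $j\ne i$ and apply Lemma 4 to
$$F_i=\nu^{-1/2}\big(\Phi_{ij}(\mathcal Y\times Q^T,\mathcal Y'\times Q^T)-(L/r)\,\iota\iota^T\big).$$
Let $\hat O_i$ contain the vectors found, and put $\hat U_i=Q_i\hat O_i$.

**Step 4.** Choose $V_i^0$ in
$$\mathcal V_i=\{V:\|V\|\le1,\ \|V\|_\infty\le\sqrt{\mu/n},\ \|V-\hat U_i\|_{\rm col}\le\delta^2\}.$$
Obtain $\mathcal G^0$ from $\mathcal Y\times(V^0)^T$ by setting entries of modulus below $1/(2\kappa)$ to zero. Let $S$ be its support, and put
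$$\Theta=\{\theta:\ \operatorname{supp}\mathcal G\subseteq S,\ \|\mathcal G-\mathcal G^0\|_\infty\le\delta,\ V_i\in\mathcal V_i\}.$$

**Step 5.** Starting from $(\mathcal G^0,V^0)$, apply (11) $C\log n$ times, each time with a fresh batch. If the data are noiseless, continue as long as desired with one further fixed batch.

**Output:** $\theta$ and $\hat{\mathcal X}=f(\theta)$.

### 4.2 | Convergence analysis

We first record the properties of the core. Part (c) says that, apart from its mean, $\Phi_{ij}(\mathcal H,\mathcal H)$ acts almost only on diagonal matrices. This is what reveals the hidden bases.

**Lemma 5.** *With probability $1-O(n^{-10})$, the following hold for all modes $i\ne j$.*

(a) *Each fiber of $\mathcal H$ has $\lesssim1$ nonzero entries. The supports $S_a$ of the rows of $H_{(i)}$ satisfy $|S_a|\le CL$ and $\sum_{a'\ne a}|S_a\cap S_{a'}|\lesssim\varepsilon^2L$. Moreover $\|H_{(i)}H_{(i)}^T-LI\|\lesssim\varepsilon L$, and $\|D_{(i)}\|\le C\sqrt L\|\mathcal D\|_\infty$ whenever $\operatorname{supp}\mathcal D\subseteq\operatorname{supp}\mathcal H$.*

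(b) *We have $|\langle\mathcal H,\bigotimes_kx_k\rangle|\lesssim\prod_k\|x_k\|$ for all vectors $x_k$, and $\|H_{(i)}\bigotimes_{k\ne i}x_k\|\lesssim\sqrt s$ for all $x_k\in[-1,1]^r$. Also $\|\mathcal X\|_\infty\lesssim\sqrt{s/n^m}$.*

(c) *There is a matrix $W$ with $\|W\|\lesssim\sqrt L$ and $\|WW^T-\nu I\|_\infty\lesssim\varepsilon L$ such that*
$$\big\|\Phi_{ij}(\mathcal H,\mathcal H)-(L/r)\iota\iota^T-(I\odot I)W(I\odot I)^T\big\|\lesssim\varepsilon\sqrt L .$$

*Proof.* (a) A fiber count is binomial with mean $r\rho\le1$. A squared row norm has mean $L$ and deviation $\lesssim\sqrt L\le\varepsilon L$. Given $S_a$, the overlap sum is binomial with mean at most $r\rho|S_a|$. These facts give the counting bounds. Gershgorin's theorem, applied to $H_{(i)}H_{(i)}^T$ and $D_{(i)}D_{(i)}^T$, gives the two norm bounds.

(b) Condition on the moduli of the entries, so that the signs are independent and uniform. First let $x_k\in\{0,\pm1\}^r$ have support sizes $t_k$, with maximum $t$. By (a), the inner product has $\lesssim t^{-1}\prod t_k$ nonzero terms. There are at most $(3r)^{mt}$ such tuples. Hoeffding's inequality and a union bound give the first claim for these vectors.

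Any vector $x$, with ordered moduli $x_1^*\ge\dots\ge x_r^*\ge x_{r+1}^*=0$, equals $\sum_t(x_t^*-x_{t+1}^*)x^{(t)}$, where $x^{(t)}\in\{0,\pm1\}^r$ has $t$ nonzero entries. Since
$$\sum_t(x_t^*-x_{t+1}^*)\sqrt t\le\sum_tx_t^*/\sqrt t\le\|x\|\sqrt{1+\log r},$$
the first claim follows in general.

For the second claim, convexity reduces to sign vectors. The inner product with a fixed unit vector is a sum of random signs with variance at most $2L$. A union bound over the sign vectors and a $1/2$-net of size $5^r$ gives $\lesssim\sqrt{rL}$. The third claim follows from Hoeffding's inequality and (9).

(c) The core is $\sum_\alpha\mathcal H_\alpha e_\alpha$ and has type $(\rho,\kappa)$. By Lemma 1(c), pairs of distinct entries contribute $\lesssim\rho r^{m/2}+1=\sqrt{Lr\rho}+1\le2\varepsilon\sqrt L$. Pairs of equal entries give exactly the two displayed terms, with
$$W_{ab}=\sum_c(H_c)_{ab}^2-L/r .$$
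These variables are independent and centered, with variance $\nu/r$ and fourth moment at most $3\nu^2/r^2+C\nu/r$. Bernstein's inequality gives $\|W\|\lesssim\sqrt L$ and $|W_{ab}|\lesssim\sqrt{L/r}+1\le2\varepsilon\sqrt L$, in the moment sense of Section 2. Thus an entry of $WW^T-\nu I$ is a sum of independent centered terms $z_b$ with $|z_b|\lesssim\varepsilon^2L$ and total variance $\sigma^2\le C\varepsilon^2L^2$. Rosenthal's inequality, $\|\sum z_b\|_{L_p}\le Cp(\sigma+\|\max|z_b|\|_{L_p})$, finishes the proof. ∎

From now on we fix a core with these properties. They are invariant under signed permutations in each mode.

**Lemma 6.** *After signed permutations of the columns of the $U_i$ and the matching change of $\mathcal H$, Steps 1–4 give $S=\operatorname{supp}\mathcal H$ and $\theta_*=(\mathcal H,U)\in\Theta$, with probability $1-O(n^{-10})$.*

*Proof.* Put $v=(1+\eta)^2s/N$. By (10),
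$$vn^{m/2}\le\varepsilon^2L,\qquad vr^{m/2}\le\varepsilon^2\sqrt L .$$
Since $L\le r^{m-2}$ and $nr^{m-1}\le(nr)^{m/2}$, it follows that
$$vn\le\varepsilon^2\sqrt L,\qquad vr\le\varepsilon^2,\qquad v^2nr^{m-1}\le\varepsilon^4L^{3/2}.$$
By Lemma 5(b), a batch error multiplied in $k$ modes by the flat matrices $Q_j^T$ has type $(v,b_k)$, up to powers of $\Lambda$, where $b_k^2=v^2n^{m-k}r^k/s$. The inequalities above give
$$b_0^2\le\varepsilon^4L,\qquad b_{m-1}^2\le\varepsilon^4\sqrt L,\qquad b_m^2\le\varepsilon^4 .$$

In Step 1, the noiseless matrix has the range of $U_i$, and its nonzero eigenvalues are comparable to $L$. By Lemma 1(a), the perturbation is
$$\lesssim(\sqrt{vn}+b_0)\sqrt L+vn^{m/2}+b_0^2\lesssim\varepsilon L .$$
Wedin's theorem gives subspace error $\lesssim\varepsilon$. The noiseless matrix in Step 2 therefore has the same two properties. Its perturbation is
$$\lesssim(\sqrt{vn}+b_{m-1})\sqrt L+vn+v\sqrt{nr^{m-1}}+b_{m-1}^2\lesssim\varepsilon L^{3/4}.$$
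The sines of the principal angles are now $\lesssim\varepsilon L^{-1/4}$, and their cosines are the singular values of $Q_i^TU_i$. So there are orthogonal matrices $O_i$ with
$$\|Q_i^TU_i-O_i\|\lesssim\varepsilon^2L^{-1/2},\qquad\|Q_iO_i-U_i\|\lesssim\varepsilon.\tag{12}$$

In Step 3, Lemma 1(b) bounds the effect of the batch errors on $\Phi_{ij}$ by
$$\lesssim(\sqrt{vr}+b_m)\sqrt L+vr^{m/2}+b_m^2\lesssim\varepsilon\sqrt L .$$
By (4) and (12), replacing $\mathcal X\times Q^T$ by $\mathcal H\times O$ changes $\Phi_{ij}$ by $\lesssim\varepsilon^2\sqrt L$. Moreover,
$$\Phi_{ij}(\mathcal H\times O,\mathcal H\times O)=(O_i\otimes O_i)\,\Phi_{ij}(\mathcal H,\mathcal H)\,(O_j\otimes O_j)^T ,$$
and $O_i\otimes O_i$ fixes $\iota$. Lemma 5(c) now gives
$$\|F_i-\nu^{-1/2}(O_i\odot O_i)W(O_j\odot O_j)^T\|\lesssim\varepsilon .$$
Since $O_j\odot O_j$ has orthonormal columns, Lemma 4 applies with $\zeta\lesssim\varepsilon$ and $\Gamma\lesssim1$. After relabeling, $\|\hat U_i-U_i\|_{\rm col}\lesssim\varepsilon$, and hence $U_i\in\mathcal V_i$.

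In Step 4, the columns of $U_i^TV_i^0$ are within $2\delta^2$ of the standard basis vectors. Lemma 5(b) gives $\|\mathcal X\times(V^0)^T-\mathcal H\|_\infty\lesssim\delta^2$. The batch error adds $\lesssim\sqrt v+b_m\lesssim\varepsilon$ to each entry. The total is at most $\delta<1/(2\kappa)$, which proves both claims. ∎

For $\theta\in\Theta$, write $h=\theta-\theta_*=(\mathcal D,\Delta_1,\dots,\Delta_m)$. Then $\|\mathcal D\|_\infty\le2\delta$, $\|\Delta_i\|_{\rm col}\le2\delta$ and $\|\Delta_i\|\le2$.

**Lemma 7.** *On $\Theta$, the function $\ell(\theta)=\frac12\|f(\theta)-\mathcal X\|_F^2+\frac12\|\psi(\theta)\|^2$ satisfies*
$$\langle\nabla\ell(\theta),h\rangle\ge c\|h\|^2,\qquad\|\nabla\ell(\theta)\|\le C\|h\|.$$

*Proof.* Put $\Psi=(f-\mathcal X,\psi)$. By Lemma 5(a), $\|B_i\|\le C\sqrt L$, so $\|\Psi'\|\le C$ on $\Theta$. This gives the second bound.

Expand $\Psi(\theta_*+h)=\sum_{k\ge1}\Psi_k(h)$ into homogeneous parts. Then $\langle\nabla\ell,h\rangle=\langle\sum\Psi_k(h),\sum k\Psi_k(h)\rangle$. It suffices to show that $\|\Psi_k(h)\|\le C\delta\|h\|$ for $k\ge2$, and that $\|\Psi_1(h)\|\ge c\|h\|$. We use the following consequence of Lemma 5(c):
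$$\|\Phi_{ij}(\mathcal H,\mathcal H)-(L/r)\iota\iota^T\|\lesssim\sqrt L\le\varepsilon L.\tag{13}$$

Let $k\ge2$. A term containing $\mathcal D$ and $\Delta_i$ has norm at most $C\|D_{(i)}\|\|\Delta_i\|_F\le C\delta\|h\|$. A term containing $\mathcal H$, $\Delta_i$ and $\Delta_j$ is controlled by
$$\begin{aligned}\|\mathcal H\times_i\Delta_i\times_j\Delta_j\|_F^2&=\langle\Delta_i^T\Delta_i,\ \Phi_{ij}(\mathcal H,\mathcal H)(\Delta_j^T\Delta_j)\rangle\\&\le\frac Lr\|\Delta_i\|_F^2\|\Delta_j\|_F^2+4\delta^2L\|\Delta_i\|_F\|\Delta_j\|_F\le C\delta^2\|h\|^2 .\end{aligned}$$
The quadratic part of $\psi$ has norm at most $\delta\|h\|$.

For $k=1$, suppose first that every $A_i=U_i^T\Delta_i$ has zero diagonal. The tensor $J_{\theta_*}h$ is a sum of $m+1$ terms, with squared norms $\|\mathcal D\|_F^2$ and $\|\Delta_iH_{(i)}\|_F^2\ge\frac L2\|\Delta_i\|_F^2$. The inner product of the terms for modes $i$ and $j$ is $\langle A_i,\Phi_{ij}(\mathcal H,\mathcal H)(A_j^T)\rangle$. Its modulus is $\lesssim\varepsilon\|h\|^2$ by (13). The remaining inner products are $\langle\mathcal D,P_S(\mathcal H\times_iA_i)\rangle$. By Cauchy–Schwarz along each fiber,
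$$\|P_S(\mathcal H\times_iA_i)\|_F^2\lesssim\sum_{a\ne a'}(A_i)_{aa'}^2|S_a\cap S_{a'}|\lesssim\varepsilon^2\|h\|^2 .$$
Hence $\|\Psi_1(h)\|\ge\|h\|/2$ in this case.

In general, write $h=h'+h''$, where $h''$ has zero core and factors $U_i\operatorname{Diag}(U_i^T\Delta_i)$. The second component of $\Psi_1(h)$ has norm exactly $\|h''\|$, so $\|h''\|\le\|\Psi_1(h)\|$. The case already treated gives $\|h'\|\le2\|\Psi_1(h')\|\le2\|\Psi_1(h)\|+C\|h''\|$. ∎

**Theorem 2.** *Let $m\ge3$. Let $\mathcal X=\mathcal H\times U$ have a random $s$-sparse core and fixed orthonormal factors. Assume (9) and (10), with $C_0=C_0(m,\kappa)$ sufficiently large. With probability at least $1-n^{-5}$, Algorithm 2 finds the support of $\mathcal H$ up to permutations and returns, in polynomial time, a tensor with*
$$\frac{\|\hat{\mathcal X}-\mathcal X\|_F}{\|\mathcal X\|_F}\le\Lambda^C\eta\sqrt{\frac{s+nr}N}+n^{-m}.$$
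*If $\eta=0$, the iterates converge linearly to $(\mathcal H,U)$, up to signed permutations, using only the $N$ given samples.*

*Proof.* By Lemma 6, it remains to analyze Step 5. Put $\mathcal Z=f(\theta)-\mathcal X$. Then $\|\mathcal Z\|_F\le C\|h\|$ and $\|Z_{(i)}\|\le C\sqrt L$. The direction used in (11) differs from $\nabla\ell$ by
$$(\tilde J_\theta^*-J_\theta^*)\mathcal Z+\tilde J_\theta^*(\mathcal R-\mathcal Z).\tag{14}$$

For the first term, split $B_i=B^H+B^D$ according to $\mathcal G=\mathcal H+\mathcal D$. By Lemma 5(b), we can fix $\beta$ so that all columns of $B^H$ have norm at most $\beta$. On each deleted column, $B^D$ is then at least $\log n-1$ times as large as $B^H$. So the deleted part of $B^H$ has Frobenius norm at most $2\|\mathcal D\|_F/\log n$. The deleted part of $B^D$ has spectral norm at most $C\delta\sqrt L$. Hence the first term of (14) has norm at most $C(\delta+1/\log n)\|h\|$.

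For the second term, put $d_0=s+nr$. On $\Theta$ we have
$$\|\tilde J_\theta^*e_\omega\|^2\le|S|(\mu/n)^m+m(\beta\log n)^2/L\lesssim d_0/n^m .$$
The entries of $B_i$ are at most $CL(\mu/n)^{(m-1)/2}$, so also $\|J_\theta^*e_\omega\|^2\lesssim sn/n^m$. Since $\Theta$ is convex, this gives $\|\mathcal Z\|_\infty\lesssim\sqrt{sn/n^m}\,\|h\|$. For a fresh batch, Bernstein's inequality yields
$$\|\tilde J_\theta^*(\mathcal R-\mathcal Z)\|\lesssim\Big(\sqrt{\frac{d_0}N}+\frac{\sqrt{d_0sn}}N\Big)\|h\|+\eta\sqrt{\frac{sd_0}N}.$$
We have $d_0\le N_*$. Since $s\le r^{m-1}$, we also have
$$sn^2r\le r^2n^m\le N_*^2,\qquad s^2n\le(r^2n^m)^{1/m}(sr^{m+1})^{1-1/m}\le N_*^2 .$$
So the coefficient of $\|h\|$ is $\lesssim\varepsilon$.

By Lemma 7, $\|h-\tau\nabla\ell\|\le(1-2c)\|h\|$ for a suitable constant $\tau$. The projection is nonexpansive, and therefore
$$\|\theta^+-\theta_*\|\le(1-c)\|\theta-\theta_*\|+\Lambda^C\eta\sqrt{sd_0/N}.\tag{15}$$
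After $C\log n$ steps, the initial error contributes at most $n^{-2m}$. Since $\|\mathcal X\|_F^2\ge s/2$, the error bound follows.

Finally, let $\eta=0$ and $\|h\|\le n^{-2m}$. No column is deleted in this neighborhood. Let $\mathsf P=\frac{n^m}{N_0}\sum_te_{\omega_t}e_{\omega_t}^T$ be the sampling operator of the last batch, so $\|\mathsf P\|\le n^m$. The second derivative of $f$ is bounded by $C$ on $\Theta$. Thus (14) equals
$$J_{\theta_*}^*(\mathsf P-I)J_{\theta_*}h+O(n^m\|h\|^2).$$
Bernstein's inequality gives $\|J_{\theta_*}^*(\mathsf P-I)J_{\theta_*}\|\lesssim\sqrt{d_0/N}\le\varepsilon$. On this single event, (15) holds at all later steps. A union bound over the $O(\log n)$ events used completes the proof. ∎

## 5 | A LOW-DEGREE LOWER BOUND

Let $r\le s\le r^m$ and $L=s/r$. Let $\mathcal X=\mathcal H\times U$ have a random $s$-sparse core, so that $\mathbb E\|\mathcal X\|_F^2=s$. The factors are independent of each other and of the core. Their law depends on which term dominates (2).

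(I) If $rn^{m/2}\ge N_*/2$, then $U_i$ consists of $r$ columns of a Haar orthogonal $n\times n$ matrix.

(II) Otherwise $U_i=BO_i$, where $O_i$ is a Haar orthogonal $r\times r$ matrix and $B$ consists of $r$ columns of the orthonormal discrete cosine matrix. In this case $r^m\ge rn^{m/2}$, so $r\ge\sqrt n$.

In both cases $\|U_i\|_\infty\le\sqrt{Cu/n}$ with probability at least $1-n^2e^{-u}$. Thus the factors satisfy (9) with $\mu=O(\log n)$, with high probability.

We write $\operatorname{cum}$ for joint cumulants and use two classical identities. By the law of total cumulance [21], a cumulant is the sum, over partitions of its arguments, of the cumulant of the conditional cumulants of the blocks. By the Leonov–Shiryaev formula [22], the cumulant of products taken over the blocks of a partition $\pi$ is $\sum_\sigma\prod_{A\in\sigma}\operatorname{cum}(x_A)$, summed over partitions $\sigma$ whose join $\sigma\vee\pi$ has one block.

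**Lemma 8.** *Let $O$ be a Haar orthogonal $d\times d$ matrix, with $d\ge8k$ and $k\ge2$. A joint cumulant of $l\le k$ entries of $O$ vanishes unless every row and every column occurs an even number of times. Its modulus is at most $k^{Cl}d^{1-l}$.*

*Proof.* The first claim follows by changing the sign of a row or column.

For fixed columns, the cumulant is an orthogonally invariant tensor in the row indices. By Weyl's theorem, it is a linear combination, over pairings of $[l]$, of the indicators that the row index is constant on each pair. Each coefficient is itself a cumulant in which every row used occurs exactly twice. Let $c_l$ be the largest modulus of such a coefficient. Then $c_2=1/d$.

For $l\ge4$, consider a coefficient $z=\operatorname{cum}(O_{ia},O_{ib},x_3,\dots,x_l)$. Since $\sum_jO_{ja}O_{jb}$ is constant,
$$0=\sum_j\Big[\operatorname{cum}(O_{ja},O_{jb},x_3,\dots,x_l)+\sum_{I\subseteq\{3,\dots,l\}}\operatorname{cum}(O_{ja},x_I)\operatorname{cum}(O_{jb},x_{I^c})\Big].$$
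If row $j$ is not used by $x_3,\dots,x_l$, the bracket equals $z$. For the at most $l$ other rows, each cumulant in the bracket is compatible with at most three pairings. Hence
$$(d-4l)\,c_l\le9l\sum_{q\text{ odd}}\binom{l-2}qc_{q+1}c_{l-1-q}.$$
Since $d-4l\ge d/2$, induction gives $c_l\le(l-1)!\,(18k/d)^{l-1}$. There are at most $l^l$ pairings. ∎

**Lemma 9.** *Let $\mathcal K_k=(\operatorname{cum}(\mathcal X_{\omega_1},\dots,\mathcal X_{\omega_k}))_{\omega_1,\dots,\omega_k}$, where $8k\le\sqrt n$. It vanishes for odd $k$. In case (I),*
$$\|\mathcal K_k\|_F^2\le k^{Ck}r^2\big(L/n^{m/2}\big)^k .$$
*In case (II), $\|\mathcal K_2\|_F^2=s^2/r^m$, and for $k\ge4$,*
$$\|\mathcal K_k\|_F^2\le k^{Ck}r^2\big(\sqrt L/r^{m/2}\big)^k .$$

*Proof.* Put $d=n$ in case (I). In case (II), put $d=r$ and drop the isometry $B$, which does not change Frobenius norms.

Let $u_\alpha=\bigotimes_iU_ie_{\alpha_i}$. Given the factors, the $l$th cumulant tensor of $\mathcal X$ is $\lambda_l\sum_\alpha u_\alpha^{\otimes l}$, where $\lambda_l$ is the $l$th cumulant of a core entry. It vanishes for odd $l$, and $|\lambda_l|\le\rho\,l^{Cl}$. By total cumulance, $\mathcal K_k=\sum_\pi\mathcal K_\pi$ over partitions $\pi$ of $[k]$ into even blocks, where
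$$\mathcal K_\pi=\prod_{A\in\pi}\lambda_{|A|}\cdot\operatorname{cum}\Big(\sum_\alpha u_\alpha^{\otimes A}:A\in\pi\Big).$$

Fix $\pi$ with $t$ blocks. Expand the sums over $\alpha$, apply the Leonov–Shiryaev formula, and use the independence of the modes. The last cumulant becomes a sum of tensors $T_1\otimes\cdots\otimes T_m$, where
$$T_i(j_1,\dots,j_k)=\prod_{A\in\sigma_i}\operatorname{cum}\big(U_i(j_x,a_i(x)):x\in A\big).$$
The sum runs over maps $a_i:[k]\to[r]$ that are constant on the blocks of $\pi$, and over partitions $\sigma_i$ such that $\pi\vee\sigma_1\vee\dots\vee\sigma_m$ has one block.

Consider a nonzero term, and put $g_i=k/2-|\sigma_i|=\sum_{A\in\sigma_i}(|A|/2-1)\ge0$. By Lemma 8, $T_i$ has at most $k^kd^{k/2}$ nonzero entries, each at most $k^{Ck}d^{-k/2-g_i}$. So
$$\|T_i\|_F\le k^{Ck}d^{-k/4-g_i}.$$
Lemma 8 also shows that $a_i$ takes at most $|A|/2$ values on each $A\in\sigma_i$. Inside a block of $\pi\vee\sigma_i$, order the blocks of $\sigma_i$ so that each, after the first, shares a block of $\pi$ with an earlier one. Each of these brings at most $|A|/2-1$ new values. Hence $a_i$ takes at most $|\pi\vee\sigma_i|+g_i$ values, and there are at most $k^kr^{|\pi\vee\sigma_i|+g_i}$ choices for it.

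Since $r\le d$, mode $i$ contributes at most $k^{Ck}d^{-k/4}r^{|\pi\vee\sigma_i|}$. Joining $t$ blocks into one takes at least $t-1$ merges, so $\sum_i(t-|\pi\vee\sigma_i|)\ge t-1$. Therefore
$$\|\mathcal K_\pi\|_F\le k^{Ck}\rho^t\,r^{(m-1)t+1}d^{-mk/4}=k^{Ck}\,rL^t\,d^{-mk/4}.$$

In case (I), use $L\ge1$ and $t\le k/2$. In case (II), $\sum_\alpha u_\alpha^{\otimes2}$ is the identity and hence is not random. So $\mathcal K_2=\rho I$, and for $k\ge4$ every $\pi$ with a block of size two has $\mathcal K_\pi=0$. The remaining partitions have $t\le k/4$. ∎

Call $\hat{\mathcal X}$ an *estimator of degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may depend arbitrarily on the positions.

**Theorem 3.** *Let $\mathcal X$ have the law above, with $m\ge3$, $r\le s\le r^m$ and $1\le D\le\sqrt n/16$.*

(a) *Suppose that, given $\mathcal X$ and the positions, each $\xi_t$ has finite variance at least $\eta^2s/n^m>0$. Then every multilinear estimator of degree $D$ satisfies*
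$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\ge\Big(1-\frac{(2D)^CN}{\eta^2N_*}\Big)\,\mathbb E\|\mathcal X\|_F^2.\tag{16}$$

(b) *Let $\eta=(D\log n)^{C_1}$ with $C_1$ a large constant, and let $\bar{\mathcal X}$ be $\mathcal X$ clipped at $\pm\eta\sqrt{s/n^m}$. Suppose that $y_t$ takes the two values $\pm2\eta\sqrt{s/n^m}$, with mean $\bar{\mathcal X}_{\omega_t}$. Then $\bar{\mathcal X}=\mathcal X$ with probability at least $1-n^{-10}$, and (16) holds for every estimator of degree $D$.*

*Proof.* (a) We begin with the argument of [18]. Fix the positions and a target entry $x=\mathcal X_{\omega_0}$. Put $z_t=\mathcal X_{\omega_t}$ and $\sigma^2=\eta^2s/n^m$. A multilinear polynomial satisfies $p(y)=\sum_A\partial_Ap(z)\prod_{t\in A}\xi_t$, and these products are conditionally orthogonal. With $p_A=\mathbb E\,\partial_Ap(z)$, Jensen's inequality and the moment–cumulant recursion give
$$\mathbb E\,p(y)^2\ge\sum_A\sigma^{2|A|}p_A^2,\qquad\mathbb E[x\,p(y)]=\mathbb E[x\,p(z)]=\sum_A\operatorname{cum}(x,z_A)\,p_A .$$
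Minimizing over the numbers $p_A$ yields
$$\mathbb E(p(y)-x)^2\ge\mathbb Ex^2-\sum_{|A|\le D}\sigma^{-2|A|}\operatorname{cum}(x,z_A)^2 .$$
Sum over $\omega_0$ and average over the positions. With $\lambda=N/(\eta^2s)$, we obtain
$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\ge s-\sum_{k=1}^D\lambda^k\|\mathcal K_{k+1}\|_F^2.\tag{17}$$

Now observe that
$$\frac{\lambda L}{n^{m/2}}=\frac N{\eta^2rn^{m/2}},\qquad\frac{\lambda\sqrt L}{r^{m/2}}=\frac N{\eta^2\sqrt{sr^{m+1}}},\qquad\frac{\lambda s^2}{r^m}=\frac{sN}{\eta^2r^m}.$$
Also $r^2L/n^{m/2}\le s$ and $r^2\sqrt L/r^{m/2}\le s$. By Lemma 9, in either case the $k$th term of (17) is at most $sq^k$, where $q=(2D)^CN/(\eta^2N_*)$. If $q\le1/2$, the sum is at most $2sq$. If $q>1/2$, the lower bound $(1-2q)s$ is trivial. This proves (16) after enlarging $C$.

(b) Since $y_t^2$ is constant, every polynomial equals a multilinear one of no larger degree. The conditional variance of $y_t$ is at least $\sigma^2$. So the argument in (a) applies with $z_t=\bar{\mathcal X}_{\omega_t}$.

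The bound on $\|U_i\|_\infty$ and Bernstein's inequality give $\|\mathcal X\|_\infty\le Cu^{m/2+1}\sqrt{s/n^m}$ with probability at least $1-n^Ce^{-u}$. Hence, for any prescribed constant $C_2$, a large $C_1$ makes $\mathbb P(\bar{\mathcal X}\ne\mathcal X)\le n^{-C_2D}$. Since $\|\mathcal X\|_\infty\le\kappa n^{m/2}$ always, the moment formula for cumulants shows that clipping changes each cumulant tensor in (17) by at most $n^{(C-C_2)D}$ in Frobenius norm.

We may assume $\lambda\le N_*\le2n^m$, since otherwise (16) is trivial. For large $C_2$, the new sum in (17) is then at most twice the old one plus $\lambda/N_*\le sN/(\eta^2N_*)$. This gives (16). ∎

*Remark 1.* Take $D=\operatorname{polylog}n$. Theorem 1, after rescaling, and Theorem 2 apply with high probability to the data in (b). They also apply to the data in (a) with $\xi_t=\pm\sqrt{s/n^m}$. Thus the upper and lower bounds agree up to polylogarithmic factors on the same instances. This holds for all $r\le s\le r^3$ when $m=3$, and in the range (10) when $m\ge4$.

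## 6 | CONCLUSIONS AND FUTURE WORK

A sparse core replaces the term $r^m$ in the sample size of Tucker completion by $\sqrt{sr^{m+1}}$, even though the sparse bases are unknown. We proved this for approximate completion of arbitrary bounded third-order tensors with orthonormal factors, and for exact completion with random cores and flat orthonormal factors in every order. In the low-degree model with noisy data, no polynomially larger saving is possible. By (2), the saving is polynomial when $r$ is polynomially above $n^{m/(2m-2)}$ and $s$ is polynomially below $r^{m-1}$. For third-order tensors, the $l_{4/3}$ norm of the core and its relaxation (7) give one answer to the question in [5] about the choice of sparsity measure.

Three problems remain open. The first is whether arbitrary sparse cores of order four or more can be completed in polynomial time from about $N_*$ entries. The second is whether noiseless data allow fewer entries, since Theorem 3 uses noise. The third is whether a block coordinate method such as that of [5] can attain the same sample size at a lower computational cost.
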